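\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\msgn}{\operatorname{msgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Newton--Muon Without Isotropy:\\ The Price of an Unknown Displacement on Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Newton--Muon optimizer comes from a formula for the Newton step that does not involve the output curvature. The formula involves instead the second moment of the displacement from the weights to the minimizer, which is replaced by a multiple of the identity. Whether this matrix can be learned stably was left open. In this paper, we determine the price of not knowing it on convex losses. For an $m\times n$ weight matrix, we give a method with $O(m^2+n^2)$ memory that competes simultaneously with all updates of the form $H^{-1}GK^{-1}$, where $G$ is the gradient, $K$ is the input second moment, and $H\succ0$ may be tuned to the minimizer. On every gradient sequence, its regret exceeds their regret bound by a factor of at most
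\[
\sqrt{1+m/k},
\]
up to logarithms and small additive terms. Here $k$ is an effective rank of the gradients on the input side, and $k=n$ when their second moment is Kronecker-factored with input factor $K$. Unless a bound on the gradients is known, $\widetilde O(m)$ steps are down-weighted in the regret. A matching lower bound holds for all $m$, $n$, and $k\le n$. Thus the displacement, which costs a factor $\sqrt m$ to learn for a vector, can be learned almost for free for a square or wide matrix with $k$ of order $n$. As an application, suppose that the per-sample Hessians lie within a constant factor of an unknown matrix, $K$ is known, and the inputs and noise are sub-Gaussian. Then a restarted version attains the Cram\'er--Rao rate for $m=O(n)$ up to logarithms, and the condition number enters only those logarithms.
\end{abstract}

\section{Introduction}

Muon \citep{jordan2024muon} updates a weight matrix $W\in\R^{m\times n}$ along $\msgn(G)=UV^\top$, where $U$ and $V$ are the factors in a compact singular value decomposition (SVD) of the gradient $G$. \citet{du2026newton} recently gave this update a second-order explanation. Let $K\succ0$ be the second moment of the layer inputs and let $W^\star$ be a minimizer. If $G=H(W-W^\star)K$ for some curvature matrix $H\succ0$, their Proposition~1 states that
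\begin{equation}\label{eq:dusu}
W-W^\star=\Sigma_W^{1/2}\msgn\big(\Sigma_W^{1/2}GK^{-1}\big),
\qquad \Sigma_W\coloneqq(W-W^\star)(W-W^\star)^\top .
\end{equation}
The Newton step can therefore be computed without $H$, provided that the displacement second moment $\Sigma_W$ is known. The proxy $\Sigma_W\propto I_m$ yields their optimizer, Newton--Muon.

This proxy is the main gap between Newton--Muon and Newton's method. Du and Su tried to estimate $\Sigma_W$ from past updates, saw no consistent gain, and pointed to a feedback effect in which a biased estimate produces updates that confirm it. They posed the design of stable estimators as an open problem. They also asked how to handle curvature that varies across samples or couples different tokens.

There is a reason to doubt that the first problem has a solution. For a vector in $\R^d$, no online method can match a preconditioner tuned to the minimizer: a factor $\sqrt d$ is lost \citep{luo2016efficient,cutkosky2019matrix}. The standard guarantees for matrix optimizers avoid the issue by placing the displacement in a fixed norm ball, which is the isotropic proxy in another form.

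In this paper, we show that matrix structure removes this obstruction. Let $G_1,\dots,G_T$ be the gradients of arbitrary convex losses, and let $D=W_1-W^\star$ be the initial displacement. With its best step size, the update $H^{-1}G_tK^{-1}$ has regret at most
\[
\|H^{1/2}DK^{1/2}\|_F\sqrt{\tr A_H},
\qquad
A_H\coloneqq\sum_{t=1}^T K^{-1/2}G_t^\top H^{-1}G_tK^{-1/2}\in\R^{n\times n}.
\]
Choosing the best $H$ requires the displacement second moment, and for a single step it reproduces \eqref{eq:dusu} in whitened input coordinates. We construct a method, \textit{adaptive Newton--Muon}, that is given neither $H$ nor $D$. Simultaneously for all $H\succ0$ and all $W^\star$, its regret is
\begin{equation}\label{eq:intro}
\widetilde O\Big(\|H^{1/2}DK^{1/2}\|_F\sqrt{\tr A_H+m\|A_H\|}\Big)
\end{equation}
plus terms controlled by two small initialization constants (Theorem~\ref{thm:main}). Here $\widetilde O$ hides logarithms and $\|\cdot\|$ is the operator norm. The method clips $\widetilde O(m)$ gradients, and those steps are down-weighted in the regret. If a bound on the gradients is known, clipping can be avoided at an additive cost that is polylogarithmic in $T$.

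The price of not knowing the displacement is thus $\sqrt{1+m/k}$, where $k=\tr A_H/\|A_H\|$. We prove that this price is optimal up to logarithms for every $m$, $n$, and $k\le n$ (Theorem~\ref{thm:lower}). For a vector it is of order $\sqrt m$. If the gradient second moment has the Kronecker form $K\otimes C$, then $k=n$ for every $H$, and the price is at most $\sqrt2$ on square and wide layers. This gives the right preconditioner of Newton--Muon a second role: whitening the inputs, which are observed, allows the method to learn the output geometry, which is not.

The bound \eqref{eq:intro} makes no assumption on the Hessian, so it also bears on the second question of Du and Su. With a running input second moment, we obtain a guarantee for arbitrary inputs and arbitrary convex token-coupled losses that are Lipschitz in an unknown Euclidean norm (Theorem~\ref{thm:running}). For non-quadratic losses whose per-sample Hessians are comparable to an unknown $H$, with sub-Gaussian inputs and noise, restarts give the statistical rate of Newton's method up to logarithms when $m=O(n)$ (Theorem~\ref{thm:newton}). All results concern convex losses of a single weight matrix, and we report no experiments.

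\subsection{Structure of the Paper}

Section~\ref{sec:derivation} defines the benchmark and derives the method. Section~\ref{sec:regret} proves the regret bounds, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:convergence} treats stochastic optimization. Section~\ref{sec:discussion} lists what remains open. Appendix~\ref{app:newton} proves Theorem~\ref{thm:newton}.

\subsection{Related Work}

\paragraph{Matrix-based optimizers.}
K-FAC \citep{martens2015optimizing} and Shampoo \citep{gupta2018shampoo} use Kronecker-factored preconditioners. One-sided Shampoo, also called ASGO \citep{xie2025structured,an2025asgo}, has regret of order $\|D\|\tr(\sum_tG_tG_t^\top)^{1/2}$ when tuned to $\|D\|$. \citet{jiang2026adaptive} and \citet{kovalev2026optimal} develop projection-free methods with guarantees of this type. These bounds see the displacement only through a fixed norm, and Section~\ref{sec:lower} shows that any such bound can exceed \eqref{eq:intro} by an arbitrarily large factor. Our coupled left and right statistics resemble those of KL-Shampoo \citep{lin2025understanding}.

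\paragraph{Learning the displacement.}
Parameter-free methods learn the scalar distance to the minimizer \citep{mcmahan2014unconstrained,orabona2016coin,defazio2023learning}. The closest results to ours are the full-matrix bounds of \citet{koren2017affine}, \citet{cutkosky2018black}, and \citet{mhammedi2020lipschitz}. Applied to the vectorized weights, they give regret $\widetilde O\big((mn\sum_t\ip{G_t}{D}^2)^{1/2}\big)$ using an $mn\times mn$ matrix. \citet{cutkosky2019matrix} remove the dimension factor when the gradients have a sufficiently large bias. From this literature we borrow the duality between regret and reward \citep{mcmahan2014unconstrained} and gradient clipping \citep{cutkosky2019artificial}.

\paragraph{Matrix potentials.}
Trace-exponential potentials are standard in matrix prediction \citep{hazan2012near,foster2018online}, and the spectral $\sinh$ map appears in \citet{ghai2020exponentiated}. Those potentials live in fixed coordinates. Our main technical step, Lemma~\ref{lem:congruence}, allows the coordinates to change at every iteration. Our reweighting of input directions is inspired by D-optimal design \citep{kiefer1960equivalence}, and Lemma~\ref{lem:envelope} uses the dyadic argument of the Rademacher--Menshov inequality.

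\section{Derivation of Adaptive Newton--Muon}
\label{sec:derivation}

We write $\|\cdot\|_*$ for the nuclear norm and $\ip{A}{B}=\tr(A^\top B)$. The notation $\lesssim$ and $O(\cdot)$ hides absolute constants. At step $t$, a method chooses $W_t$ and then receives a matrix $G_t$, which may depend on the whole history. Its regret is
\[
\Reg_T(W^\star)\coloneqq\sum_{t=1}^T\ip{G_t}{W_t-W^\star}.
\]
If $G_t$ is a subgradient of a convex loss $f_t$ at $W_t$, this bounds $\sum_t(f_t(W_t)-f_t(W^\star))$. The starting point $W_1$ is given, and $D\coloneqq W_1-W^\star$.

\subsection{The Benchmark with Known Displacement}

Fix $K\succ0$, and define
\[
\Sigma\coloneqq DKD^\top,\qquad S\coloneqq\sum_{t=1}^TG_tK^{-1}G_t^\top,
\qquad
\mathcal R^\star\coloneqq\|S^{1/2}\Sigma^{1/2}\|_*=\|S^{1/2}DK^{1/2}\|_* .
\]
When $K$ is the input second moment, $\Sigma$ is the second moment of the displacement of the layer outputs. It is the matrix $\Sigma_W$ of \eqref{eq:dusu} in whitened input coordinates. The following standard calculation shows what it is worth.

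\begin{proposition}\label{prop:benchmark}
For $H\succ0$, the update $W_{t+1}=W_t-H^{-1}G_tK^{-1}$ satisfies
\[
\Reg_T(W^\star)\le\tfrac12\tr(H\Sigma)+\tfrac12\tr(H^{-1}S).
\]
For a given gradient sequence, the infimum of the right-hand side over $H$ is $\mathcal R^\star$. If $\Sigma,S\succ0$, it is attained at $H^{-1}=\Sigma^{1/2}(\Sigma^{1/2}S\Sigma^{1/2})^{-1/2}\Sigma^{1/2}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:benchmark}]
At step $t$, the quantity $\|H^{1/2}(W_t-W^\star)K^{1/2}\|_F^2$ changes by $-2\ip{G_t}{W_t-W^\star}+\tr(H^{-1}G_tK^{-1}G_t^\top)$. Summing gives the bound. The bound is at least $\|S^{1/2}H^{-1/2}\|_F\|H^{1/2}\Sigma^{1/2}\|_F\ge\mathcal R^\star$. At the stated $H$, both traces equal $\mathcal R^\star$. In the singular case, add $\theta I_m$ to $\Sigma$ and $S$ and let $\theta\downarrow0$.
\end{proof}

For $T=1$, the optimal step is $\Sigma^{1/2}\msgn(\Sigma^{1/2}G_1K^{-1/2})K^{-1/2}$, which is the whitened form of \eqref{eq:dusu}. Since $\tr(H^{-1}S)=\tr A_H$, optimizing over the scale of $H$ also gives
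\begin{equation}\label{eq:benchmark}
\mathcal R^\star=\inf_{H\succ0}\|H^{1/2}DK^{1/2}\|_F\sqrt{\tr A_H}.
\end{equation}

\subsection{Adaptive Newton--Muon}

We estimate the displacement from the accumulated gradient $M_t$, after normalizing it on both sides to $X_t=L_t^{-1/2}M_tR_t^{-1/2}$. The normalization is chosen so that large singular values of $X_t$ are evidence of a displacement. We amplify them by $\sinh(X)$, the matrix obtained by applying $\sinh$ to the singular values of $X$.

We would like $R_t$ to stay close to the input second moment. This can fail if many output directions are explored along the same few input directions. We therefore record the load on each input direction in a matrix $\Lambda_t$, and give heavily loaded directions exponentially more weight when updating $L_t$. The state is $(M_t,L_t,\Lambda_t,K_t)$, and we write
\begin{equation}\label{eq:derived}
R_t\coloneqq K_t+\Lambda_t,\qquad
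Y_t\coloneqq K_t^{-1/2}\Lambda_tK_t^{-1/2},\qquad
\Omega_t\coloneqq K_t^{-1/2}e^{Y_t}K_t^{-1/2}.
\end{equation}

\begin{algorithm}[htb]
\caption{Adaptive Newton--Muon}
\label{alg:anm}
\DontPrintSemicolon
\KwIn{Starting point $W_1$, matrix $K_0\succ0$, constants $\gamma,\varepsilon>0$.}
$M_0\gets0$,\quad $L_0\gets\gamma I_m$,\quad $\Lambda_0\gets0$\;
\For{$t=1,\dots,T$}{
Receive the gradient $G_t$ at $W_t$ and a matrix $Z_t$ with $n$ rows\;
$a_t\gets$ the largest $a\in(0,1]$ with $a^2G_t\Omega_{t-1}G_t^\top\preceq\frac14L_{t-1}$ and $a^2Z_tZ_t^\top\preceq\frac14K_{t-1}$\;
$M_t\gets M_{t-1}+a_tG_t$,\qquad $L_t\gets L_{t-1}+a_t^2G_t\Omega_{t-1}G_t^\top$\;
$\Lambda_t\gets\Lambda_{t-1}+a_t^2G_t^\top L_{t-1}^{-1}G_t$,\qquad $K_t\gets K_{t-1}+a_t^2Z_tZ_t^\top$\;
$X_t\gets L_t^{-1/2}M_tR_t^{-1/2}$\;
$W_{t+1}\gets W_1-\varepsilon L_t^{-1/2}\sinh(X_t)R_t^{-1/2}$\;
}
\end{algorithm}

We use Algorithm~\ref{alg:anm} in two modes. In the \textit{fixed mode}, $K_0=K$ and we pass $Z_t=0$, so that $K_t=K$. In the \textit{running mode}, $K_0=\gamma I_n$ and the columns of $Z_t$ are the layer inputs at step $t$. The memory is $O(m^2+n^2)$. Each step takes a constant number of products and spectral decompositions of matrices with at most $\max(m,n)$ rows and columns.

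To see the connection with \eqref{eq:dusu}, let $Q_t=\varepsilon L_t^{-1/2}\sinh(X_t)$ and $\widehat\Sigma_t=Q_tQ_t^\top$. Since $\sinh(x)/x>0$, we have $Q_t=P_tM_tR_t^{-1/2}$ for some $P_t\succ0$. Applying \eqref{eq:dusu} with curvature $P_t^{-1}$ gives
\[
W_{t+1}=W_1-\widehat\Sigma_t^{1/2}\msgn\big(\widehat\Sigma_t^{1/2}M_tR_t^{-1/2}\big)R_t^{-1/2}.
\]
Lemma~\ref{lem:load} shows that $R_t$ is within a logarithmic factor of $K_t$. The method is thus the non-isotropic Newton--Muon step for the accumulated gradient, with the learned second moment $\widehat\Sigma_t$.

\section{Regret Analysis of Adaptive Newton--Muon}
\label{sec:regret}

We analyze the weighted regret
\[
\Reg^a_T(W^\star)\coloneqq\sum_{t=1}^Ta_t\ip{G_t}{W_t-W^\star}.
\]
We use three standard facts about symmetric matrices \citep{bhatia1997matrix}. The function $\tr e^A$ is monotone in the semidefinite order. The Golden--Thompson inequality states that $\tr e^{A+B}\le\tr(e^Ae^B)$. Finally, by Jensen's inequality, $\tr e^A\ge\sum_i\exp(q_i^\top Aq_i)$ for every orthonormal basis $(q_i)$.

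\subsection{A Trace Inequality for Changing Coordinates}

For symmetric $Y$ and $V\succ0$, let $\varphi(Y,V)\coloneqq\tr\exp(V^{-1/2}YV^{-1/2})=\tr\exp(V^{-1}Y)$. This quantity is unchanged when $(Y,V)$ is replaced by $(PYP^\top,PVP^\top)$ for an invertible $P$.

\begin{lemma}\label{lem:congruence}
For every symmetric $Y$ and every $B\succeq0$,
\[
\varphi(Y,I+B)\le\tr e^{Y-B}+\tr B .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:congruence}]
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $(I+B)^{-1/2}Y(I+B)^{-1/2}$, with orthonormal eigenvectors $p_i$. Put $w_i=(I+B)^{-1/2}p_i$. Every $x\in\mathrm{span}(w_1,\dots,w_i)$ satisfies $x^\top Yx\ge\mu_ix^\top(I+B)x$. Apply Gram--Schmidt to $w_1,w_2,\dots$ to obtain an orthonormal basis $(q_i)$, and let $b_i=q_i^\top Bq_i\ge0$. Then $q_i^\top(Y-B)q_i\ge\mu_i+(\mu_i-1)b_i$. Hence
\[
\tr e^{Y-B}\ge\sum_ie^{\mu_i+(\mu_i-1)b_i}\ge\sum_ie^{\mu_i}\big(1+(\mu_i-1)b_i\big)\ge\sum_ie^{\mu_i}-\sum_ib_i,
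\]
because $(\mu-1)e^\mu\ge-1$ for all real $\mu$. Finally, $\sum_ib_i=\tr B$.
\end{proof}

We apply this lemma twice, first to control the load and then to control the regret. Define
\[
\Gamma\coloneqq\log\frac{\det L_T}{\det L_0}+\log\frac{\det K_T}{\det K_0},
\qquad \Psi_t\coloneqq\tr e^{Y_t}=\varphi(\Lambda_t,K_t).
\]
We write $dL_t=L_t-L_{t-1}$, and similarly for the other matrices. Note that $R_t^{-1}\preceq K_t^{-1}\preceq\Omega_t$. Put
\[
u_t\coloneqq\tr(L_{t-1}^{-1}dL_t)=\ip{\Omega_{t-1}}{d\Lambda_t},\qquad v_t\coloneqq\tr(K_{t-1}^{-1}dK_t).
\]

\begin{lemma}\label{lem:load}
We have $\sum_t(u_t+v_t)\le\frac98\Gamma$, and at most $5\Gamma$ of the weights $a_t$ differ from one. For every $t\le T$,
\begin{equation}\label{eq:load}
\Psi_t+\frac12\sum_{s\le t}\ip{\Omega_{s-1}}{dK_s}\le n+2\Gamma\le2(m+n)T.
\end{equation}
In particular, $R_t\preceq(1+\log(n+2\Gamma))K_t$ and $\Omega_t\preceq(n+2\Gamma)K_t^{-1}$.
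\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:load}]
By the choice of $a_t$, all eigenvalues $x$ of $L_{t-1}^{-1}dL_t$ and $K_{t-1}^{-1}dK_t$ lie in $[0,\frac14]$. Step $t$ contributes the sum of the numbers $\log(1+x)$ to $\Gamma$. On this interval $\frac89x\le\log(1+x)\le\frac14$, which gives the first claim and $\Gamma\le(m+n)T/4$. If $a_t<1$, one of the eigenvalues equals $\frac14$, so the step contributes at least $\log\frac54>\frac15$.

Let $A=K_{t-1}^{-1/2}d\Lambda_tK_{t-1}^{-1/2}$ and $B=K_{t-1}^{-1/2}dK_tK_{t-1}^{-1/2}$. We have $0\preceq B\preceq\frac14I_n$. Also $\|A\|=a_t^2\|L_{t-1}^{-1/2}G_tK_{t-1}^{-1/2}\|^2\le\frac14$, since $K_{t-1}^{-1}\preceq\Omega_{t-1}$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and $(A-B)^2\preceq2A^2+2B^2$, we get $e^{A-B}\preceq I_n+\frac32A-\frac12B$. By Lemma~\ref{lem:congruence} and Golden--Thompson,
\[
\Psi_t=\varphi(Y_{t-1}+A,I_n+B)\le\tr\big(e^{Y_{t-1}}e^{A-B}\big)+v_t
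\le\Psi_{t-1}+\tfrac32u_t+v_t-\tfrac12\ip{\Omega_{t-1}}{dK_t}.
\]
Summing from $\Psi_0=n$ proves \eqref{eq:load}. The last two claims follow from $e^{Y_t}\preceq\Psi_tI_n$.
\end{proof}

\begin{proposition}\label{prop:master}
In either mode, for every sequence $(G_t,Z_t)$ and every $W^\star$,
\[
\Reg^a_T(W^\star)\le2\varepsilon\Gamma+\mathcal B\log(1+2\mathcal B/\varepsilon),
\qquad
\mathcal B\coloneqq\sqrt{1+\log(n+2\Gamma)}\;\|L_T^{1/2}DK_T^{1/2}\|_* .
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
For $X\in\R^{m\times n}$, let $\mathcal D(X)=\big(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\big)$. The upper right block of $e^{\mathcal D(X)}$ is $\sinh(X)$. Let $V_t=\diag(L_t,R_t)$ and
\[
\Phi_t\coloneqq\varphi(\mathcal D(M_t),V_t)=m+n+2\sum_i\big(\cosh\sigma_i(X_t)-1\big),
\]
where $\sigma_i$ denotes the $i$-th largest singular value. Fix $t$ and put
\[
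F=a_tL_{t-1}^{-1/2}G_tR_{t-1}^{-1/2},\qquad B=V_{t-1}^{-1/2}dV_tV_{t-1}^{-1/2}.
\]
Since $R_{t-1}^{-1}\preceq\Omega_{t-1}$, we have $FF^\top\preceq L_{t-1}^{-1/2}dL_tL_{t-1}^{-1/2}\preceq\frac14I_m$. Moreover, $F^\top F=R_{t-1}^{-1/2}d\Lambda_tR_{t-1}^{-1/2}$ and $d\Lambda_t\preceq dR_t$. Therefore $\|\mathcal D(F)\|\le\frac12$ and $\mathcal D(F)^2\preceq B$. We also have $\tr B\le2u_t+v_t$.

Now apply Lemma~\ref{lem:congruence}, monotonicity, Golden--Thompson, and the inequality $e^{x-x^2}\le1+x$ for $|x|\le\frac12$:
\begin{align*}
\Phi_t=\varphi\big(\mathcal D(X_{t-1})+\mathcal D(F),I+B\big)
&\le\tr\exp\big(\mathcal D(X_{t-1})+\mathcal D(F)-\mathcal D(F)^2\big)+\tr B\\
&\le\tr\big(e^{\mathcal D(X_{t-1})}(I+\mathcal D(F))\big)+\tr B\\
&=\Phi_{t-1}+2\ip{\sinh(X_{t-1})}{F}+\tr B.
\end{align*}
By the definition of $W_t$, the inner product equals $a_t\ip{G_t}{W_1-W_t}/\varepsilon$. Summing over $t$ and using Lemma~\ref{lem:load} gives
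\begin{equation}\label{eq:wealth}
\varepsilon\sum_i\big(\cosh\sigma_i(X_T)-1\big)\le\sum_ta_t\ip{G_t}{W_1-W_t}+2\varepsilon\Gamma .
\end{equation}
Let $s_i=\sigma_i(L_T^{1/2}DR_T^{1/2})$. Von Neumann's trace inequality gives $\ip{M_T}{D}\le\sum_is_i\sigma_i(X_T)$. Hence
\[
\Reg^a_T(W^\star)=\ip{M_T}{D}-\sum_ta_t\ip{G_t}{W_1-W_t}
\le2\varepsilon\Gamma+\sum_i\max_{\sigma\ge0}\big\{s_i\sigma-\varepsilon(\cosh\sigma-1)\big\}.
\]
The $i$-th maximum is attained at $\sigma=\operatorname{arsinh}(s_i/\varepsilon)$, so it is at most $s_i\log(1+2s_i/\varepsilon)$. By Lemma~\ref{lem:load}, $\sum_is_i\le\mathcal B$.
\end{proof}

Inequality \eqref{eq:wealth} explains why the estimate cannot reinforce its own bias. Beyond its initial scale, the normalized estimate grows only as fast as the iterates improve on $W_1$ in linearized loss.

\subsection{Competing with Every Left Preconditioner}

It remains to bound $L_T$. The matrices $e^{Y_t}$ have small trace, but they need not increase with $t$, because the exponential is not operator monotone. The next lemma supplies a common upper bound.

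\begin{lemma}\label{lem:envelope}
Let $0=Y_0\preceq Y_1\preceq\dots\preceq Y_T$ be $n\times n$ matrices, and let $J=\lceil\log_2T\rceil$. There is $E\succeq0$ with $\tr E\le J^2(\tr e^{Y_T}-n)$ such that $e^{Y_t}\preceq2I_n+2E$ for all $t<T$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Put $F_t=e^{Y_t/2}$. For $s<t$, Golden--Thompson gives $\tr(F_sF_t)\ge\tr e^{(Y_s+Y_t)/2}\ge\tr e^{Y_s}$. Therefore
\[
\|F_t-F_s\|_F^2\le\tr e^{Y_t}-\tr e^{Y_s}.
\]
Let $E=J\sum(F_{(i+1)2^j}-F_{i2^j})^2$, where the sum is over $0\le j<J$ and $i\ge0$ with $(i+1)2^j\le T$. For each $j$ the bounds above telescope, which gives the bound on $\tr E$. For $t<T$, the binary expansion of $t$ writes $F_t-I_n$ as a sum of at most $J$ distinct increments appearing in $E$. By Cauchy--Schwarz, $(F_t-I_n)^2\preceq E$. Finally, $F_t^2\preceq2I_n+2(F_t-I_n)^2$.
\end{proof}

We collect the logarithmic factors in a single quantity, which does not involve $H$:
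\[
\iota\coloneqq\log\Big((m+n)T+\sum_t\big(\|G_t\|^2+\|Z_t\|^2\big)+\|K_0\|+\|K_0^{-1}\|+\|D\|+\gamma+\gamma^{-1}+\varepsilon^{-1}\Big).
\]
Lemma~\ref{lem:load} gives $\|L_T\|\le\gamma+2(m+n)T\|K_0^{-1}\|\sum_t\|G_t\|^2$. Hence $\Gamma\lesssim m\iota$ in the fixed mode and $\Gamma\lesssim(m+n)\iota$ in the running mode. Both logarithms in Proposition~\ref{prop:master} are $O(\iota)$, so
\begin{equation}\label{eq:master}
\Reg^a_T(W^\star)\lesssim\varepsilon\Gamma+\iota^{3/2}\|L_T^{1/2}DK_T^{1/2}\|_* .
\end{equation}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:anm} in the fixed mode with any $K\succ0$. For every gradient sequence, every $W^\star$, and every $H\succ0$,
\[
\Reg^a_T(W^\star)\lesssim\iota^3\Big[\|H^{1/2}DK^{1/2}\|_F\sqrt{\tr A_H+m\|A_H\|}+\sqrt\gamma\,\|DK^{1/2}\|_*+\varepsilon m\Big].
\]
At most $O(m\iota)$ weights differ from one. If $\|G_tK^{-1/2}\|\le g$ for all $t$ and
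\begin{equation}\label{eq:gamma}
\gamma=4g^2(n+2\bar\Gamma),\qquad\bar\Gamma\coloneqq m\log\big(1+2(m+n)T^2\big),
\end{equation}
then $\Gamma\le\bar\Gamma$, all weights equal one, and the bound holds for $\Reg_T(W^\star)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $L_T=\gamma I_m+\widetilde S$. The matrix $L_T^{1/2}DK^{1/2}$ has the same nonzero singular values as the matrix obtained by stacking $\sqrt\gamma DK^{1/2}$ on $\widetilde S^{1/2}DK^{1/2}$. Hence
\begin{equation}\label{eq:split}
\|L_T^{1/2}DK^{1/2}\|_*\le\sqrt\gamma\,\|DK^{1/2}\|_*+\|\widetilde S^{1/2}DK^{1/2}\|_* .
\end{equation}
The last term is at most $(\tr H^{-1}\widetilde S)^{1/2}\|H^{1/2}DK^{1/2}\|_F$. Since $K_t=K$, the matrices $Y_t$ increase. Lemmas~\ref{lem:envelope} and~\ref{lem:load} therefore give
\[
\tr(H^{-1}\widetilde S)=\sum_ta_t^2\ip{e^{Y_{t-1}}}{K^{-1/2}G_t^\top H^{-1}G_tK^{-1/2}}
\le\ip{2I_n+2E}{A_H}\le2\tr A_H+4J^2\Gamma\|A_H\|.
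\]
Since $J^2\Gamma\lesssim m\iota^3$, the regret bound follows from \eqref{eq:master}. The number of clipped steps is bounded in Lemma~\ref{lem:load}.

Under \eqref{eq:gamma}, we have $\gamma\ge g^2$ and $G_t\Omega_{t-1}G_t^\top\preceq g^2(n+2\Gamma)I_m$. By \eqref{eq:load}, $\|L_T\|/\gamma\le1+2(m+n)T^2$, so $\Gamma\le\bar\Gamma$. It follows that $G_t\Omega_{t-1}G_t^\top\preceq\frac\gamma4I_m\preceq\frac14L_{t-1}$, and thus $a_t=1$.
\end{proof}

In the weighted bound, $\gamma$ and $\varepsilon$ can be taken polynomially small at the cost of a constant factor in $\iota$. The leading term is unchanged by an invertible linear change of output coordinates, with $H$ transformed accordingly. Newton's method has this invariance, whereas Newton--Muon has it only for orthogonal changes.

\subsection{Running Second Moment and Token Coupling}

Suppose that the loss at step $t$ is a convex function of the whole output matrix $WZ_t$, so that tokens may interact arbitrarily. Then $G_t=\Delta_tZ_t^\top$, where $\Delta_t$ is a subgradient with respect to the outputs. If the loss is $1$-Lipschitz in the outputs for the norm $\|H^{1/2}\cdot\|_F$, then $\Delta_t\Delta_t^\top\preceq H$.

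\begin{theorem}\label{thm:running}
Run Algorithm~\ref{alg:anm} in the running mode on any sequence with $G_t=\Delta_tZ_t^\top$. For every $W^\star$ and every $H\succ0$ such that $\Delta_t\Delta_t^\top\preceq H$ for all $t$,
\[
\Reg^a_T(W^\star)\lesssim\iota^2\Big[\big(m+n+\gamma\tr H^{-1}\big)^{1/2}\Big(\gamma\|H^{1/2}D\|_F^2+\sum_t\|H^{1/2}DZ_t\|_F^2\Big)^{1/2}+\varepsilon(m+n)\Big].
\]
At most $O((m+n)\iota)$ weights differ from one.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:running}]
The hypothesis gives $\Delta_t^\top H^{-1}\Delta_t\preceq I$, so $a_t^2G_t^\top H^{-1}G_t\preceq dK_t$. By \eqref{eq:load},
\[
\tr(H^{-1}L_T)\le\gamma\tr H^{-1}+\sum_t\ip{\Omega_{t-1}}{dK_t}\le\gamma\tr H^{-1}+2(n+2\Gamma).
\]
Now use $\|L_T^{1/2}DK_T^{1/2}\|_*\le(\tr H^{-1}L_T)^{1/2}\|H^{1/2}DK_T^{1/2}\|_F$ and $K_T\preceq\gamma I_n+\sum_tZ_tZ_t^\top$ in \eqref{eq:master}. The last claim follows from Lemma~\ref{lem:load}.
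\end{proof}

No distributional assumption is made on the inputs. For the same Lipschitz losses, the full-matrix bounds for the vectorized weights give a factor $\sqrt{mn}$ in place of $\sqrt{m+n}$.

\section{Lower Bounds}
\label{sec:lower}

We now show that both terms under the square root in Theorem~\ref{thm:main} are needed. Fix $C\succ0$, $K\succ0$, an integer $1\le k\le n$, and a multiple $T$ of $mk$. Let $p_1,\dots,p_m$ be an orthonormal basis of $\R^m$. Let $(i_t,j_t)$ cycle through $\{1,\dots,m\}\times\{1,\dots,k\}$, and set
\begin{equation}\label{eq:hard}
G_t=\pm\sqrt{mk}\;C^{1/2}p_{i_t}e_{j_t}^\top K^{1/2}
\end{equation}
with independent uniform signs. These are the gradients of linear losses with inputs $\sqrt kK^{1/2}e_{j_t}$, whose second moment is $K$ when $k=n$. For every choice of signs,
\[
S=kTC,\qquad A_H=T\tr(H^{-1}C)\diag(I_k,0).
\]
By \eqref{eq:benchmark}, the infimum over $H$ of the leading term in Theorem~\ref{thm:main} is exactly $\sqrt{1+m/k}\,\mathcal R^\star$.

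\begin{theorem}\label{thm:lower}
Consider any method, deterministic or randomized with integrable iterates, that may know everything in \eqref{eq:hard} except the signs.
\begin{enumerate}
\item[(a)] Let $\Sigma\succeq0$ have rank at most $k$, and let $(p_i)$ be an eigenbasis of $C^{1/2}\Sigma C^{1/2}$. Even if the method knows $\Sigma$,
\[
\E\max_{W^\star:\,DKD^\top=\Sigma}\Reg_T(W^\star)\ge\mathcal R^\star/\sqrt3 .
\]
\item[(b)] Let $s_1\ge\dots\ge s_{\min(m,k)}\ge0$. Let $\mathcal W$ be the set of $W^\star$ for which $C^{1/2}DK^{1/2}$ has these singular values, all others being zero. Then $\mathcal R^\star=\sqrt{kT}\sum_is_i$ on $\mathcal W$, and
\[
\E\max_{W^\star\in\mathcal W}\Reg_T(W^\star)\ge\sqrt{(1+m/k)/6}\;\mathcal R^\star .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The sign of $G_t$ is independent of $W_t$, so $\E\ip{G_t}{W_t-W_1}=0$. It therefore suffices to bound $\E\max\ip{M}{D}$, where $M=\sum_tG_t$. With $P=[p_1,\dots,p_m]$, we have
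\[
MK^{-1/2}=\sqrt T\,C^{1/2}P\,[\,\Xi\ \ 0\,],
\]
where $\Xi\in\R^{m\times k}$ has i.i.d.\ symmetric entries with variance one and fourth moment at most three.

Let $\Xi'$ be any $p\times q$ matrix with such entries, where $p\le q$. Then $\E\sum_i\sigma_i(\Xi')^2=pq$ and $\E\sum_i\sigma_i(\Xi')^4\le pq(p+q+1)\le3pq^2$. H\"older's inequality gives
\begin{equation}\label{eq:nuclear}
\E\|\Xi'\|_*\ge(pq)^{3/2}(3pq^2)^{-1/2}=p\sqrt{q/3}.
\end{equation}

For (a), we may assume $\Sigma\ne0$. Let $\lambda_1^2,\dots,\lambda_p^2$ be the nonzero eigenvalues of $C^{1/2}\Sigma C^{1/2}$, with $\lambda_i>0$, and let $\Xi'$ consist of the corresponding rows of $\Xi$. Then
\[
\max_{DKD^\top=\Sigma}\ip{M}{D}=\|\Sigma^{1/2}MK^{-1/2}\|_*=\sqrt T\,\|\diag(\lambda)\Xi'\|_*
\ge\sqrt T\tr\big(\diag(\lambda)(\Xi'\Xi'^\top)^{1/2}\big).
\]
The rows of $\Xi'$ are exchangeable. By \eqref{eq:nuclear}, each diagonal entry of $(\Xi'\Xi'^\top)^{1/2}$ has mean at least $\sqrt{k/3}$. Since $\mathcal R^\star=\sqrt{kT}\sum_i\lambda_i$, this proves (a).

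For (b), aligning singular vectors and applying Chebyshev's sum inequality gives
\[
\max_{W^\star\in\mathcal W}\ip{M}{D}=\sqrt T\sum_is_i\sigma_i(\Xi)\ge\sqrt T\,\frac{\|\Xi\|_*}{\min(m,k)}\sum_is_i .
\]
By \eqref{eq:nuclear}, the mean is at least $\sqrt{T\max(m,k)/3}\sum_is_i$. Finally, $\max(m,k)\ge(m+k)/2$.
\end{proof}

Part (a) shows that $\mathcal R^\star$ is the right benchmark on these instances: no use of the exact $\Sigma$, including a time-varying one, improves on it by more than a constant. Part (b) shows that on a very tall layer every estimator of $\Sigma$ must lose a factor of order $\sqrt{m/n}$.

The theorem also quantifies the cost of the isotropic proxy. Take $m=n=k$ even, $K=I_n$, $C=\diag(\kappa I_{m/2},I_{m/2})$, and $D=C^{-1/2}$. Then $\mathcal R^\star=m\sqrt{nT}$. Exchanging the two blocks of $D$ preserves its singular values and multiplies $\mathcal R^\star$ by at least $\sqrt\kappa/2$. By (a), any regret guarantee that depends on $D$ only through its singular values is, on average over the signs, at least of order $\sqrt\kappa$ times the leading term of Theorem~\ref{thm:main}.

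\section{Convergence Analysis of Adaptive Newton--Muon}
\label{sec:convergence}

\subsection{General Convex Losses}

\begin{corollary}\label{cor:stochastic}
Let $f$ be convex, and let $G_t$ be a conditionally unbiased subgradient of $f$ at $W_t$. Suppose that $\|G_tK^{-1/2}\|\le g$ and that, for some $C\succeq0$ unknown to the method,
\begin{equation}\label{eq:kron}
\E\big[(p^\top G_tq)^2\mid\mathrm{past}\big]\le(p^\top Cp)(q^\top Kq)\qquad\text{for all }p\in\R^m,\ q\in\R^n .
\end{equation}
Run the fixed mode with $\gamma$ as in \eqref{eq:gamma}, and let $\overline W=T^{-1}\sum_{t\le T}W_t$. Then for every $W^\star$,
\[
\E f(\overline W)-f(W^\star)\lesssim\iota^2\bigg[\sqrt{\frac{m+n}{T}}\,\|C^{1/2}DK^{1/2}\|_*+\frac{g\sqrt{m+n}\,\|DK^{1/2}\|_*+\varepsilon m}{T}\bigg],
\]
where $\sum_t\|G_t\|^2$ is replaced by $Tg^2\|K\|$ in $\iota$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:stochastic}]
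By Theorem~\ref{thm:main}, all weights equal one and $\Gamma\le\bar\Gamma$. The matrix $\Omega_{t-1}$ is determined by the past. Applying \eqref{eq:kron} to its eigenvectors gives $\E[dL_t\mid\mathrm{past}]\preceq\Psi_{t-1}C$, so $\E\widetilde S\preceq T(n+2\bar\Gamma)C$. Since the trace of the square root is concave and monotone,
\[
\E\|\widetilde S^{1/2}DK^{1/2}\|_*\le\sqrt{T(n+2\bar\Gamma)}\,\|C^{1/2}DK^{1/2}\|_* .
\]
Combine this with \eqref{eq:master}, \eqref{eq:split}, and $\E f(\overline W)-f(W^\star)\le\E\,\Reg_T(W^\star)/T$.
\end{proof}

Condition \eqref{eq:kron} does not require the independence between activations and output gradients that motivates K-FAC. For $G_t=\delta z^\top$, it follows by Cauchy--Schwarz from fourth-moment bounds on $p^\top\delta$ and $q^\top z$ separately. Because of the nuclear norm, the rate also improves automatically when the displacement has low rank.

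\subsection{An Implicit Newton Method}

We now return to the curvature model of \citet{du2026newton}, allowing the curvature to vary with the sample and with the output. A sample is a pair $(z,\ell)$, where $z\in\R^n$ and $\ell:\R^m\to\R$ is twice continuously differentiable. The objective is $f(W)=\E\,\ell(Wz)$, and $K=\E zz^\top\succ0$.

\begin{assumption}\label{assump:newton}
There are $H\succ0$, $W^\star$, $\beta,\nu\ge1$, and $\tau>0$ such that:
\begin{enumerate}
\item[(i)] almost surely, $H\preceq\nabla^2\ell(y)\preceq\beta H$ for all $y$;
\item[(ii)] $\E\exp\big((v^\top K^{-1/2}z)^2/\nu\big)\le2$ for every unit vector $v$;
\item[(iii)] the noise $\xi\coloneqq\nabla\ell(W^\star z)$ satisfies $\E[\xi\mid z]=0$ and $\E[\exp(\xi^\top H^{-1}\xi/\tau)\mid z]\le2$.
\end{enumerate}
\end{assumption}

Let $r(W)\coloneqq\|H^{1/2}(W-W^\star)K^{1/2}\|_F$, so that $\frac12r(W)^2\le f(W)-f(W^\star)\le\frac\beta2r(W)^2$. An \textit{epoch} runs the fixed mode for $T$ steps, each with the average gradient of $N$ fresh independent samples, and returns one of $W_1,\dots,W_T$ uniformly at random. The next epoch starts from that point with fresh statistics.

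\begin{theorem}\label{thm:newton}
There is an absolute constant $c_0$ with the following property. Suppose that Assumption~\ref{assump:newton} holds. Let $\alpha>0$, and let $\Theta\ge3$ be an upper bound on $m$, $n$, $\beta$, $\nu$, $\tau$, $\|H\|$, $\|H^{-1}\|$, $\alpha$, $1/\alpha$, and the initial value of $r^2$. Take $\gamma=\Theta^{-3}$, $\varepsilon=\Theta^{-1}$, any batch size $N\ge1$, and any $T$ with
\begin{equation}\label{eq:T}
\frac{T}{\log^8(\Theta T)}\ge c_0\,\nu^7(m+n)\Big(\beta+\frac{\tau}{N\alpha}\Big).
\end{equation}
Then after $\lceil2\log_2\Theta\rceil$ epochs, the output $W$ satisfies $r(W)^2\le\alpha$ with probability at least $9/10$.
\end{theorem}

The proof is in Appendix~\ref{app:newton}. The method evaluates one gradient per sample and never evaluates a Hessian. The condition number of $H$ enters only through $\log\Theta$, and that of $K$ does not enter at all.

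For bounded $\nu$, the total number of samples is $\widetilde O((m+n)(\beta N+\tau/\alpha))$. To interpret this, consider Gaussian least squares with $\nabla^2\ell=H$ and $\xi\sim\mathcal N(0,C)$. One can take $\tau=4\tr(H^{-1}C)$, and the Cram\'er--Rao bound for reaching $\E r^2\le\alpha$ is $n\tr(H^{-1}C)/\alpha$ samples. Theorem~\ref{thm:newton} matches this up to logarithms when $m=O(n)$ and $\beta N\le\tau/\alpha$. No relation between $C$ and $H$ is needed.

\section{Discussion}
\label{sec:discussion}

In this work, we show that on convex losses the isotropic proxy of Newton--Muon can be replaced by a learned displacement second moment, at a price of $\sqrt{1+m/k}$ that is sharp up to logarithms. Several questions remain.

First, Algorithm~\ref{alg:anm} accumulates gradients from a fixed starting point. It does not cover the momentum form of Newton--Muon used in practice, and we have neither a nonconvex analysis nor experiments. We have also made no attempt to optimize the logarithmic factors.

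Second, without a known bound on the gradients, Theorems~\ref{thm:main} and~\ref{thm:running} control a weighted regret. Some concession is unavoidable when neither the gradients nor the comparator are bounded in advance \citep{mhammedi2020lipschitz}. Theorem~\ref{thm:newton} shows that the weights are harmless under Assumption~\ref{assump:newton}. It would be useful to replace the per-sample lower bound on the curvature there by a condition on its average.

Third, the method takes its right preconditioner from the layer inputs. We do not know whether an efficient method can attain \eqref{eq:intro} for all $H$ and all $K$ simultaneously when $m=n$. The answer would tell whether the input second moment is a convenience for matrix optimizers or a necessity.

\begin{thebibliography}{99}\small

\bibitem[An et~al.(2025)]{an2025asgo}
K.~An, Y.~Liu, R.~Pan, Y.~Ren, S.~Ma, D.~Goldfarb, and T.~Zhang. ASGO: Adaptive structured gradient optimization. arXiv:2503.20762, 2025.

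\bibitem[Bhatia(1997)]{bhatia1997matrix}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[Cutkosky(2019)]{cutkosky2019artificial}
A.~Cutkosky. Artificial constraints and hints for unbounded online learning. In \emph{COLT}, 2019.

\bibitem[Cutkosky and Orabona(2018)]{cutkosky2018black}
A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In \emph{COLT}, 2018.

\bibitem[Cutkosky and Sarl\'os(2019)]{cutkosky2019matrix}
A.~Cutkosky and T.~Sarl\'os. Matrix-free preconditioning in online learning. In \emph{ICML}, 2019.

\bibitem[Defazio and Mishchenko(2023)]{defazio2023learning}
A.~Defazio and K.~Mishchenko. Learning-rate-free learning by D-adaptation. In \emph{ICML}, 2023.

\bibitem[Du and Su(2026)]{du2026newton}
Z.~Du and W.~Su. The Newton--Muon optimizer. arXiv:2604.01472, 2026.

\bibitem[Foster et~al.(2018)]{foster2018online}
D.~Foster, A.~Rakhlin, and K.~Sridharan. Online learning: Sufficient statistics and the Burkholder method. In \emph{COLT}, 2018.

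\bibitem[Ghai et~al.(2020)]{ghai2020exponentiated}
U.~Ghai, E.~Hazan, and Y.~Singer. Exponentiated gradient meets gradient descent. In \emph{ALT}, 2020.

\bibitem[Gupta et~al.(2018)]{gupta2018shampoo}
V.~Gupta, T.~Koren, and Y.~Singer. Shampoo: Preconditioned stochastic tensor optimization. In \emph{ICML}, 2018.

\bibitem[Hazan et~al.(2012)]{hazan2012near}
E.~Hazan, S.~Kale, and S.~Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In \emph{COLT}, 2012.

\bibitem[Jiang et~al.(2026)]{jiang2026adaptive}
R.~Jiang, Z.~Mhammedi, M.~Mohri, and A.~Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.

\bibitem[Jordan et~al.(2024)]{jordan2024muon}
K.~Jordan et~al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

\bibitem[Kiefer and Wolfowitz(1960)]{kiefer1960equivalence}
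J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12:363--366, 1960.

\bibitem[Koren and Livni(2017)]{koren2017affine}
T.~Koren and R.~Livni. Affine-invariant online optimization and the low-rank experts problem. In \emph{NeurIPS}, 2017.

\bibitem[Kovalev(2026)]{kovalev2026optimal}
D.~Kovalev. Optimal projection-free adaptive SGD for matrix optimization. arXiv:2604.02505, 2026.

\bibitem[Lin et~al.(2025)]{lin2025understanding}
W.~Lin et~al. Understanding and improving Shampoo and SOAP via Kullback--Leibler minimization. arXiv:2509.03378, 2025.

\bibitem[Luo et~al.(2016)]{luo2016efficient}
H.~Luo, A.~Agarwal, N.~Cesa-Bianchi, and J.~Langford. Efficient second order online learning by sketching. In \emph{NeurIPS}, 2016.

\bibitem[Martens and Grosse(2015)]{martens2015optimizing}
J.~Martens and R.~Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. In \emph{ICML}, 2015.

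\bibitem[McMahan and Orabona(2014)]{mcmahan2014unconstrained}
H.~B. McMahan and F.~Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. In \emph{COLT}, 2014.

\bibitem[Mhammedi and Koolen(2020)]{mhammedi2020lipschitz}
Z.~Mhammedi and W.~M. Koolen. Lipschitz and comparator-norm adaptivity in online learning. In \emph{COLT}, 2020.

\bibitem[Orabona and P\'al(2016)]{orabona2016coin}
F.~Orabona and D.~P\'al. Coin betting and parameter-free online learning. In \emph{NeurIPS}, 2016.

\bibitem[Xie et~al.(2025)]{xie2025structured}
S.~Xie, T.~Wang, S.~Reddi, S.~Kumar, and Z.~Li. Structured preconditioners in adaptive optimization: A unified analysis. In \emph{ICML}, 2025.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:newton}}
\label{app:newton}

We prove the following claim about one epoch. If $\alpha\le b\le\Theta$ and $r(W_1)^2\le2b$, then the output satisfies $r^2\le b$ except with probability $1/(40\log\Theta)$. The theorem follows by taking $b=\max(\alpha,2^{-j}\Theta)$ in epoch $j$, since there are at most $4\log\Theta$ epochs and $b=\alpha$ in the last one.

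Let $\eta=c_1/(\nu^2\log\Theta)$ for a small absolute constant $c_1\in(0,1)$. In this appendix only, $\iota$ denotes $\log(\Theta T)$. We take $c_0\ge c_1^{-3}$. Then \eqref{eq:T} gives $T\ge1/\eta$, and the implicit constants below do not depend on $c_1$.

\paragraph{Decomposition of the gradient.}
Let $D_t=W_t-W^\star$, and let $(z_i,\ell_i)_{i\le N}$ be the batch at step $t$. By (i), $\nabla\ell_i(W_tz_i)=\xi_i+H_iD_tz_i$ for some $H\preceq H_i\preceq\beta H$. Thus $G_t=G_t^\star+G_t'$, where
\[
G^\star_t=\frac1N\sum_i\xi_iz_i^\top,\qquad G'_t=\frac1N\sum_iH_iD_tz_iz_i^\top .
\]
Define
\[
x_t=\ip{G^\star_t}{D_t},\qquad y_t=\ip{G'_t}{D_t},\qquad q_t=\frac1N\sum_i\|H^{1/2}D_tz_i\|^2,\qquad\mathcal Y=\sum_ta_ty_t .
\]
Then $y_t\ge q_t\ge0$. Since $H_iH^{-1}H_i\preceq\beta H_i$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:signal}
\|H^{-1/2}G'_t\Omega_{t-1}^{1/2}\|_F^2\le\beta y_t\cdot\frac1N\sum_iz_i^\top\Omega_{t-1}z_i .
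\end{equation}

\paragraph{Three events.}
Each of the following events has probability at least $1-\eta$. Recall that $D_t$ and $\Omega_{t-1}$ are determined by the past, and that $\tr(K\Omega_{t-1})=\Psi_{t-1}$.

First, the ratio $N^{-1}\sum_iz_i^\top\Omega_{t-1}z_i/\Psi_{t-1}$ is a convex combination of variables $(v^\top K^{-1/2}z_i)^2$, with weights and unit vectors $v$ determined by the past. By (ii), Jensen's inequality, and a union bound, it is at most $\nu\log(2T/\eta)$ for all $t$.

Second, by (iii), the summands of $G_t^\star$ are independent and centered, and $\E[\xi^\top H^{-1}\xi\mid z]\le\tau$. Hence $\|H^{-1/2}G^\star_t\Omega_{t-1}^{1/2}\|_F^2/\Psi_{t-1}$ has conditional mean at most $\tau/N$. By Markov's inequality, its sum over $t$ is at most $T\tau/(N\eta)$.

Third, a centered variable $U$ with $\E e^{U^2}\le2$ satisfies $\E e^{\lambda U}\le e^{\lambda^2}$ for all $\lambda$. This follows from $e^x\le x+e^{x^2}$ when $|\lambda|\le1$, and from $2\lambda U\le\lambda^2+U^2$ otherwise. Conditionally on the past and on the inputs $z_i$, condition (iii) therefore gives $\E e^{-\lambda x_t}\le e^{\lambda^2\tau q_t/N}$. With $\lambda=N/(2\tau)$, we get $\E[e^{-\lambda(x_t+q_t/2)}\mid\mathrm{past}]\le1$. For each fixed $\mathcal S\subseteq\{1,\dots,T\}$, apply Markov's inequality to the product of these variables over $t\notin\mathcal S$. Since $\sum_{\mathcal S}T^{-|\mathcal S|}\le e$, a union bound gives
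\begin{equation}\label{eq:subsets}
\sum_{t\notin\mathcal S}\Big(x_t+\frac{q_t}2\Big)\ge-\frac{2\tau}N\Big(|\mathcal S|\log T+\log\frac e\eta\Big)\qquad\text{for all }\mathcal S.
\end{equation}

\paragraph{Bounding $\mathcal Y$.}
Suppose that all three events occur, and let $\mathcal L=\tr(H^{-1}L_T)$. We have $\gamma\tr H^{-1}\le1/\Theta\le\alpha$. The first two events, \eqref{eq:signal}, \eqref{eq:load}, and $a_t^2\le a_t\le1$ give
\begin{equation}\label{eq:L}
\mathcal L\le\alpha+2(n+2\Gamma)\Big(\frac{T\tau}{N\eta}+\beta\nu\,\mathcal Y\log\frac{2T}\eta\Big).
\end{equation}
Let $\mathcal S$ be the set of steps with $a_t<1$ and $x_t+q_t/2>0$. Then $|\mathcal S|\le5\Gamma$, and
\[
\Reg_T^a(W^\star)=\sum_ta_t(x_t+y_t)\ge\frac{\mathcal Y}2+\sum_ta_t\Big(x_t+\frac{q_t}2\Big)\ge\frac{\mathcal Y}2+\sum_{t\notin\mathcal S}\Big(x_t+\frac{q_t}2\Big).
\]
Combine this with \eqref{eq:subsets} and Proposition~\ref{prop:master}. Since $\|L_T^{1/2}DK^{1/2}\|_*^2\le2b\mathcal L$ and $\varepsilon\le\alpha$,
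\begin{equation}\label{eq:Y}
\frac{\mathcal Y}2\le\frac{2\tau}N\Big(5\Gamma\log T+\log\frac e\eta\Big)+2\alpha\Gamma+\mathcal B\log(1+2\Theta\mathcal B),
\qquad\mathcal B^2\le2b\big(1+\log(n+2\Gamma)\big)\mathcal L .
\end{equation}

We use \eqref{eq:L} and \eqref{eq:Y} twice. With the crude bound $n+2\Gamma\le2(m+n)T$, they give $\mathcal Y\le P(1+\sqrt{\mathcal Y})\log(P(1+\sqrt{\mathcal Y}))$ for some $P=(\Theta T)^{O(1)}$. Hence $\mathcal Y$, $\mathcal L$, and $\mathcal B$ are at most $(\Theta T)^{O(1)}$. Since $\|L_T\|\le\Theta\mathcal L$, it follows that $\Gamma\le m\log(\Theta^4\mathcal L)\lesssim m\iota$, and every logarithm in \eqref{eq:L} and \eqref{eq:Y} is $O(\iota)$. Substituting again and using $\alpha\le b$,
\[
\mathcal Y\lesssim m\iota^2\Big(\frac\tau N+b\Big)+\iota^2\sqrt{\frac{b(m+n)T\tau}{N\eta}}+\sqrt{\iota^5b(m+n)\beta\nu\,\mathcal Y}.
\]
Let $\rho=\iota^5\nu(m+n)(\beta+\tau/(N\alpha))/T$. By \eqref{eq:T} and $c_0\ge c_1^{-3}$, we have $\rho\le\eta^3$. Solving the last inequality for $\mathcal Y$ gives
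\begin{equation}\label{eq:fraction}
\frac1T\Big(\frac{2\mathcal Y}b+5\Gamma\Big)\lesssim\rho+\sqrt{\rho/\eta}\lesssim\eta .
\end{equation}

\paragraph{Most iterates are accurate.}
Let $n_1$ count the steps with $r(W_t)^2>b$, and let $n_2$ count those among them with $q_t\ge b/2$. Each unclipped step counted by $n_2$ contributes at least $b/2$ to $\mathcal Y$, so $n_2\le2\mathcal Y/b+5\Gamma$. By \eqref{eq:fraction}, and since the three events hold together with probability at least $1-3\eta$, we get $\E n_2\lesssim\eta T$.

Conditionally on the past, $q_t$ has mean $r(W_t)^2$. When this mean is positive, (ii) and Jensen's inequality give $\E\exp(q_t/(\nu r(W_t)^2))\le2$, and hence $\E q_t^2\le2\nu^2r(W_t)^4$. By the Paley--Zygmund inequality, $q_t\ge r(W_t)^2/2$ with conditional probability at least $1/(8\nu^2)$. Therefore $\E n_1\le8\nu^2\E n_2$. The epoch fails with probability
\[
\frac{\E n_1}T\lesssim\nu^2\eta=\frac{c_1}{\log\Theta},
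\]
which is at most $1/(40\log\Theta)$ when $c_1$ is small enough. \qed

\end{document}
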